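# Max-Det Matrix Completion in Nearly Linear Time without a Sparse Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse inverse covariance estimation on a known or thresholded graph leads to the maximum determinant matrix completion (MDMC) problem. Zhang, Fattahi and Sojoudi gave a Newton-CG method that takes linear time when the graph has a sparse Cholesky factorization and the initial suboptimality is bounded. The first condition fails on two-dimensional grids, and the second can fail on disjoint unions of four-cycles. We remove both conditions.

Let $\kappa$ be the condition number of the solution. On every class of graphs with strongly sublinear separators, we solve MDMC and the restricted graphical lasso to accuracy $\epsilon$ in deterministic time $n\cdot(\kappa\log(n/\epsilon))^{O(1)}$. On planar graphs the time is $\tilde O(\kappa^3n)$. On an arbitrary graph, $O(\kappa(\log^4(n\kappa)+\log(1/\epsilon)))$ sparse factorizations suffice. A reduction from Boolean matrix multiplication gives a barrier to extending the nearly linear bound to any other subgraph-closed class.

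## 1 Introduction

Suppose that $n$ jointly Gaussian variables have a sparse inverse covariance matrix, which we wish to estimate from a sample covariance matrix $C$. When the nonzeros are confined to a sparsity pattern $G$, a standard estimator is the solution $\hat X$ of

$$
\begin{aligned}
\underset{X\succ0}{\text{minimize}}\quad & F(X)=\operatorname{tr}CX+\sum_{i\ne j}\lambda_{ij}|X_{ij}|-\log\det X\\
\text{subject to}\quad & X_{ij}=0\qquad\forall (i,j)\notin G,
\end{aligned}\tag{1}
$$

with weights $\lambda_{ij}=\lambda_{ji}\ge0$. For the complete pattern this is the *graphical lasso* [FHT08]. For general $G$ it is the *restricted graphical lasso* (RGL) of [ZFS18]. With zero weights it is MDMC: the matrix $\hat X^{-1}$ has the largest determinant among the positive definite matrices that agree with $C$ on $G$.

We assume throughout that $\hat X$ exists, and write $\kappa=\lambda_{\max}(\hat X)/\lambda_{\min}(\hat X)$. For a sparse pattern, the input and output both have size $O(n)$. We ask when a highly accurate solution can be computed in comparable time.

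### 1.1 Graphical lasso, MDMC, and chordal embedding

Under certain conditions on the data, the graphical lasso reduces to MDMC on the pattern obtained by soft-thresholding $C$ [FS19, ZFS18]. The established approach to MDMC embeds $G$ in a chordal pattern $\tilde G$ [DVR08, ADV13]. Its unit of work is a Cholesky factorization on $\tilde G$. This costs $O(\mathcal T)$, where $\mathcal T=\sum_jn_j^2$ and $n_j$ is the number of nonzeros in column $j$ of the factor.

Zhang, Fattahi and Sojoudi apply Newton-CG to the dual of the embedded problem. Subject to a side condition on the iterates, their main theorem [ZFS18, Theorem 6] bounds the condition number of the Newton system by

$$
4(1+\phi^2\varrho)^2,\qquad \varrho=\lambda_{\max}(X_{\rm init})/\lambda_{\min}(\hat X).\tag{2}
$$

Here $X_{\rm init}$ is the initial primal point and $\phi$ is the initial suboptimality. Together with their count of Newton steps, this gives a running time of

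$$
O\big(\mathcal T\cdot(\phi+\log\log\epsilon^{-1})(1+\phi^2\varrho)\log\epsilon^{-1}\big).\tag{3}
$$

This is linear in $n$ when $\mathcal T=O(n)$ and $\phi,\varrho$ are bounded. Two of these requirements are restrictive even for well-conditioned problems.

First, few patterns have $\mathcal T=O(n)$. Under the best ordering, $\mathcal T$ has order $n^{3/2}$ on a square grid and order $n^2$ on a cubic grid [LRT79].

Second, $\phi$ is additive over independent blocks. Take $n/4$ disjoint copies of a four-cycle instance whose initial point is not optimal. Then $\kappa$ and $\varrho$ are constant and $\mathcal T=O(n)$, but $\phi=\Theta(n)$. The guarantee (3) becomes $O(n^4\log\epsilon^{-1})$.

### 1.2 Main results

For $0<\epsilon\le1/2$, call a matrix $X$ with pattern $G$ **$\epsilon$-accurate** if

$$
\|X-\hat X\|_F\le\epsilon\,\lambda_{\min}(\hat X)\qquad\text{and}\qquad F(X)-F(\hat X)\le\epsilon .
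$$

Our main result is Theorem 12. Suppose that every $k$-vertex subgraph of $G$ has a balanced separator of size $O(k^{1-\delta})$, for a fixed $\delta>0$. Then an $\epsilon$-accurate solution of (1) can be computed deterministically in

$$
n\cdot\big(\kappa\log(n/\epsilon)\big)^{O(1)}\ \text{time}.\tag{4}
$$

The hypothesis covers planar graphs [LT79], all proper minor-closed classes [AST90], and grids and nearest-neighbor graphs in any fixed dimension [MTTV97]. It places no bound on degrees or on the growth of neighborhoods. On planar graphs the time is $\tilde O(\kappa^3n)$.

Our second result, Theorem 13, holds on every graph. Given a chordal embedding, we solve (1) in

$$
O\big(\kappa\,\mathcal T\,(\log^4(n\kappa)+\log\epsilon^{-1})\big)\ \text{time and}\ O(|\tilde G|)\ \text{memory}.\tag{5}
$$

In place of (2), we use a modified objective with the same minimizer, whose smooth part has condition number $O(\kappa^2)$ at every point. On the four-cycle example, (5) is $O(n\log^4n+n\log\epsilon^{-1})$.

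Neither algorithm needs a good starting point or the value of $\kappa$. Both handle the $\ell_1$ term directly, so RGL is solved without the conditions that make thresholding exact. For the unrestricted graphical lasso, they replace the MDMC step and leave the thresholding step unchanged.

Finally, Section 4 shows that on every subgraph-closed class without such separators, MDMC with $\kappa\le2$ encodes Boolean matrix multiplication with little overhead.

### 1.3 Related Work

**Algorithms for small treewidth.** Semidefinite programs of treewidth $\tau$ can be solved to high accuracy in about $n^{1.5}\tau^{O(1)}$ time [ZL21], and Gu and Song improved this to about $n\tau^{O(1)}$ [GS22]. Such methods avoid a polynomial dependence on $\kappa$. However, the graphs in (4) can have treewidth $n^{1-\delta}$. We know of no earlier bound of the form (4), even for planar graphs.

**First-order methods.** The objective in (1) is smooth and strongly convex on a spectral interval $aI\preceq X\preceq bI$. One can impose this interval using dense eigendecompositions [dBE08], or prove dimension-dependent spectral bounds on the iterates [GRR+12]. We instead extend the logarithm beyond the interval, a device familiar from empirical likelihood [Owe01]. We then apply the accelerated proximal gradient method, as analyzed in [SLB11].

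**Selected entries of matrix functions.** The decay of inverse entries [DMS84] gives linear-scaling methods when graph neighborhoods are small. Etter [Ett20] develops an incomplete selected inversion method for meshes, with an error bound that rests on conjectures. Stochastic estimators [HMS15] work on any graph, but their cost is polynomial in $1/\epsilon$. Our Proposition 5 is a power series version of the factorized sparse approximate inverse [KY93, Reu02]. Proposition 11 uses pole expansion and selected inversion, as in [LCYH13].

**Separators and orderings.** The cost of our method is governed by the weak coloring numbers of Kierstead and Yang [KY03]. Strongly sublinear separators are equivalent to polynomial bounds on the density of shallow minors [DN16], and a recent preprint relates these densities to the strong coloring numbers [SCN26]. We need the weak version, and we need the ordering in nearly linear time. Our construction borrows the contraction argument of the closure lemma in [DDF+16], and the idea of local clustering from [ST13, ACL06].

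### Notations

A pattern $G$ is symmetric, contains the diagonal, and has $|G|$ entries. We identify it with its graph on $n\ge2$ vertices. The space $\mathbb S_G^n$ consists of the real symmetric matrices with this pattern, and $P_G$ is the orthogonal projection onto it. We write $X\bullet Y=\operatorname{tr}XY$, and $\|\cdot\|$ for the spectral norm. The first two terms of $F$ are denoted by $\Psi(X)$.

Time is counted in arithmetic operations and comparisons, with scalar elementary functions at unit cost. The notation $\tilde O$ hides powers of $\log(n\kappa/\epsilon)$.

## 2 Separators, orderings, and matrix polynomials

Our algorithm repeatedly evaluates $P_G(q(Y))$, where $Y\in\mathbb S_G^n$ and $q$ is a polynomial of degree $r$. We cannot afford to form $q(Y)$, since even $Y^2$ is dense on a star. This section shows how a good ordering of the vertices avoids doing so.

**Definition 1.** Let $c\ge1$ and $0<\delta\le1$. A graph is **$(c,\delta)$-separable** if every $k$-vertex subgraph has a set of at most $ck^{1-\delta}$ vertices whose removal leaves components with at most $2k/3$ vertices.

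**Definition 2** [KY03]. Fix an ordering of the vertices and a radius $r\ge1$. Let $R_u$ be the ball of radius $r$ around $u$ in the subgraph induced by $u$ and the vertices before it. The **weak $r$-coloring number** of the ordering is
$$w_r=\max_v|\{u:v\in R_u\}|.$$

**Theorem 3.** *Fix $c$ and $\delta$. There is a constant $p=p(\delta)$ such that, given a $(c,\delta)$-separable graph and an integer $r\ge1$, an ordering with $w_r=O(r^p\log n)$ can be computed deterministically in $O(r^pn\log n)$ time.*

*Proof.* See Appendix A. ∎

Some dependence on $n$ is unavoidable, because the weak coloring numbers of such a class can be superpolynomial in $r$ [GKR+18]. In two common cases, nested dissection gives a small explicit exponent.

**Proposition 4.** *In $O(n\log n)$ time one can find an ordering with $w_r=O(r\log n)$ for a planar graph. The same holds with $w_r=O(r^{k-1}\log n)$ for a subgraph of the lattice $\mathbb Z^k$, where $k$ is fixed and coordinates are given.*

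*Proof.* In each connected piece $P$, choose a separator that leaves components at most half as large. Order these components recursively and put the separator last.

If $u$ is in the separator of $P$, then all outside neighbors of $P$ come after $u$, so $R_u\subseteq P$. A vertex $v$ lies in at most $1+\log_2n$ pieces. It therefore suffices to count the separator vertices within distance $r$ of $v$ in one piece.

In a planar piece, a separator made of three shortest paths can be found in linear time [LT79, Tho04]. Each path contributes at most $2r+1$ vertices. In the lattice, a median coordinate hyperplane contributes at most $(2r+1)^{k-1}$. ∎

**Proposition 5.** *Given an ordering, a matrix $Y\in\mathbb S_G^n$, and a polynomial $q$ of degree at most $r$, the matrix $P_G(q(Y))$ can be computed exactly in $O(|G|\,w_r\,r\log(2r))$ time.*

*Proof.* Number the vertices according to the ordering, and let $Y_u$ be the leading $u\times u$ submatrix of $Y$. Over formal power series in $z$, define
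$$g_u=(I-zY_u)^{-1}e_u=\sum_{j\ge0}z^jY_u^je_u ,$$
padded with zeros. The entry $g_u(u)$ has constant term 1, so it is invertible.

By the block inverse formula, the padded matrices $(I-zY_u)^{-1}$ and $(I-zY_{u-1})^{-1}$ differ by $g_ug_u^T/g_u(u)$. Summing over $u$ gives
$$
\sum_{j\ge0}z^jY^j=\sum_{u=1}^n\frac{g_ug_u^T}{g_u(u)}.\tag{6}
$$

Modulo $z^{r+1}$, the vector $g_u$ is supported on $R_u$. Put $m_u=\sum_{v\in R_u}(1+\deg v)$. Breadth-first search finds $R_u$ in $O(m_u)$ time, and $r$ sparse matrix-vector products give $g_u$ in $O(rm_u)$ time.

The $u$-th term of (6) affects at most $m_u$ entries of the pattern $G$. Each takes $O(r\log(2r))$ time by fast power series arithmetic. Since $\sum_um_u\le w_r|G|$, we obtain $P_G(Y^j)$ for all $j\le r$ within the stated time. A linear combination gives $P_G(q(Y))$. ∎

## 3 Proposed Algorithm

The remaining difficulty is that $\kappa$ describes only the solution. An iterate can have a good objective value and still be nearly singular, so its inverse need not be close to a low-degree polynomial in it. Three observations resolve this.

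**1. A bound on the spectral norm is cheap to enforce.** On a sparse graph, a product of Euclidean balls is a good substitute for the spectral norm ball.

**2. The iterates need not be positive definite.** We replace $-\log x$ by a function that is smooth and strongly convex on the whole line. It has to be accurate only near the spectrum of $\hat X$.

**3. The answer can be checked.** If the output has its spectrum inside the interval of accuracy, then it solves the original problem. We can therefore search for this interval.

### 3.1 Bounding the iterates

Let $d\ge1$ be the least integer for which the vertices can be labeled so that each has at most $d$ neighbors with a larger label. Repeatedly removing a vertex of minimum degree finds such a labeling in linear time. It is used only in this subsection and is unrelated to the ordering of Section 2. For a parameter $b\ge16$, define
$$
\mathcal B=\Big\{X\in\mathbb S_G^n:\ |X_{jj}|\le b\ \text{ and }\ \sum_{i<j}X_{ij}^2\le b^2\ \text{ for all }j\Big\},\qquad B=\lceil9\sqrt d\,b\rceil .
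$$

**Lemma 6.** *The set $\mathcal B$ contains every $X\in\mathbb S_G^n$ with $\|X\|\le b$, and every $X\in\mathcal B$ satisfies $\|X\|\le B/3$. For $Z\in\mathbb S_G^n$ and $L>0$, the minimizer of $\Psi(X)+\frac L2\|X-Z\|_F^2$ over $\mathcal B$ can be computed in $O(|G|)$ time.*

*Proof.* The first claim holds because every column of $X$ has norm at most $\|X\|$.

Let $U$ be the strict upper triangle of $X\in\mathcal B$. Each row of $U$ has at most $d$ nonzeros, so
$$\|Ux\|^2\le d\sum_jx_j^2\sum_iU_{ij}^2\le db^2\|x\|^2.$$
Hence $\|X\|\le b+2\sqrt d\,b\le B/3$.

The minimization separates over the diagonal entries and the columns of $U$. Soft-threshold the entries of $Z-P_G(C)/L$ at the levels $\lambda_{ij}/L$, using level zero on the diagonal. Then scale down each group whose norm exceeds $b$. Positive scaling preserves the subdifferential of the $\ell_1$ term, and the removed part is normal to the ball. The result therefore satisfies the optimality conditions. ∎

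### 3.2 Surrogates for the logarithmic barrier

**Definition 7.** Let $0<\mu\le1\le L$, and put $\eta=\mu\epsilon^2/16$. A **surrogate** is a $C^2$ function $h:\mathbb R\to\mathbb R$ such that
$$
\mu\le h''\le L\ \text{ on }\mathbb R,\qquad h'(1)=-1,\qquad |h(x)+\log x|\le\eta/n\ \text{ on }[1,b].
$$
We write $F_h(X)=\Psi(X)+\operatorname{tr}h(X)$ for $X\in\mathbb S_G^n$.

The function $\operatorname{tr}h(X)$ has gradient $P_G(h'(X))$. It is $\mu$-strongly convex and $L$-smooth in the Frobenius norm. To see this, apply the convexity of trace functions to the convex scalar functions $h(x)-\mu x^2/2$ and $Lx^2/2-h(x)$.

**Lemma 8.** *Let $X\in\mathcal B$ satisfy $F_h(X)\le\min_{\mathcal B}F_h+\eta$. If either $X$ or $\hat X$ has its spectrum in $[2,b-1]$, then $\|X-\hat X\|_F\le\epsilon$ and $X$ is $\epsilon$-accurate.*

*Proof.* Let $X_h$ minimize $F_h$ over $\mathcal B$. Strong convexity gives $\|X-X_h\|_F\le\sqrt{2\eta/\mu}\le\epsilon/2$. On the set
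$$\Omega=\{Z\in\mathbb S_G^n:I\preceq Z\preceq bI\}\subseteq\mathcal B$$
we have $|F-F_h|\le\eta$.

Consider the segment from $X_h$ to $\hat X$. By hypothesis, $\Omega$ contains the Frobenius ball of radius $3/4$ around one of its endpoints. In either case an initial part of the segment lies in $\mathcal B$. Thus $F_h$ is nondecreasing along the segment, and it increases by at least $\mu t^2/2$ on any subsegment of length $t$.

On the other hand, $F$ is nonincreasing along the segment wherever it is finite. A subsegment contained in $\Omega$ must therefore satisfy $\mu t^2/2\le2\eta$, that is, $t\le\epsilon/2$. Since $\epsilon/2<3/4$, the whole segment has length at most $\epsilon/2$.

It follows that $\|X-\hat X\|_F\le\epsilon$, and that both $X$ and $\hat X$ lie in $\Omega$. In particular, $\lambda_{\min}(\hat X)\ge1$ and
$$F(X)\le F_h(X)+\eta\le F_h(\hat X)+2\eta\le F(\hat X)+3\eta\le F(\hat X)+\epsilon.\qquad∎$$

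### 3.3 Solving the surrogate problem

Put $\theta=\sqrt{\mu/L}$. Starting from $Y_0=X_0\in\mathcal B$, iterate
$$
\begin{aligned}
X_k&=\arg\min_{X\in\mathcal B}\Big\{\Psi(X)+\frac L2\big\|X-Y_{k-1}+V_k/L\big\|_F^2\Big\},\\
Y_k&=X_k+\frac{1-\theta}{1+\theta}(X_k-X_{k-1}),
\end{aligned}\tag{7}
$$
where $V_k\in\mathbb S_G^n$ satisfies $\|V_k-P_G(h'(Y_{k-1}))\|_F\le\nu$. Lemma 6 gives $\|Y_k\|\le B$ for every $k$.

Write $\Delta_k=F_h(X_k)-\min_{\mathcal B}F_h$. The objective is the sum of an $L$-smooth, $\mu$-strongly convex function and a closed convex function. For such objectives, [SLB11, Proposition 4] gives
$$
\sqrt{\Delta_k}\le(1-\theta)^{k/2}\Big(\sqrt{2\Delta_0}+\nu\sqrt{2/\mu}\sum_{i=1}^k(1-\theta)^{-i/2}\Big)
\le e^{-k\theta/2}\sqrt{2\Delta_0}+\frac{3\nu\sqrt L}{\mu}.\tag{8}
$$

**Lemma 9.** *Suppose that $\max_iC_{ii}\le1$, $X_0=0$, and $\nu\le\mu\sqrt{\eta/L}/6$. Then $\Delta_k\le\eta$ for*
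$$k=\big\lceil2\sqrt{L/\mu}\,\log\big(24Ln/(\mu\epsilon)\big)\big\rceil.$$

*Proof.* By optimality, $\hat S=P_G(\hat X^{-1})$ is a subgradient of $\Psi$ at $\hat X$. In particular $(\hat X^{-1})_{ii}=C_{ii}$, so $\|\hat S\|_F\le\operatorname{tr}\hat X^{-1}\le n$. As $\Psi$ is positively homogeneous, $\Psi(X)\ge\hat S\bullet X\ge-n\|X\|_F$.

We also have $|h'(0)|\le1+L$. Hence
$$F_h(X)\ge F_h(0)-3Ln\|X\|_F+\tfrac\mu2\|X\|_F^2 ,$$
which gives $\sqrt{2\Delta_0}\le3Ln/\sqrt\mu$. Each term on the right of (8) is now at most $\sqrt\eta/2$. ∎

Lemma 9 holds whether or not $[1,b]$ contains the spectrum of $\hat X$.

### 3.4 Two surrogates with inexpensive gradients

The first surrogate is designed for use with Proposition 5.

**Proposition 10.** *Let $\mu=1/(2B^2)$. Let $\Lambda\ge2$ be the least integer with $2be^{-2\Lambda}\le\eta/n$, so that $\Lambda=O(\log(nb/\epsilon))$, and put $r=2B\Lambda$. In $O(r^2)$ time one can construct:*

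1. *a surrogate with $L=\Lambda$ that is a polynomial of degree at most $r$ on $[-B,B]$;*
2. *a nonnegative polynomial $q$ of degree $r$ such that $q\le1$ on $[3,b-2]$ and $q>n$ outside $[2,b-1]$.*

*Proof.* See Appendix B.1. ∎

The second surrogate agrees with $-\log x$ on $[1,b]$, and continues on each side as the second-order Taylor polynomial at the endpoint. We call it the *exact surrogate*. It satisfies Definition 7 for every $\epsilon$, with $\mu=b^{-2}$ and $L=1$.

**Proposition 11.** *Let $h$ be the exact surrogate, let $Y\in\mathbb S_G^n$ satisfy $\|Y\|\le B$, and let $0<\nu<1$. Given a chordal embedding $\tilde G$, one can compute $P_G(h'(Y))$ to Frobenius error $\nu$ in $O(\mathcal T\log^2(nB/\nu))$ time and $O(|\tilde G|)$ memory. If the spectrum of $Y$ lies in $[1,b]$, one can compute it exactly in $O(\mathcal T)$ time.*

*Proof.* See Appendix B.2. ∎

### 3.5 The full algorithm

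Dividing $C$ and all weights by $\sigma>0$ multiplies $\hat X$ by $\sigma$. This changes neither $\kappa$ nor the meaning of $\epsilon$-accuracy. We first normalize so that $\max_iC_{ii}=1$. Since $(\hat X^{-1})_{ii}=C_{ii}$, this gives
$$\lambda_{\min}(\hat X)\le1\le\lambda_{\max}(\hat X).\tag{9}$$

For $b=16,32,64,\dots$, and for each $\sigma=1,2,4,\dots,b$, perform the following *trial*.

1. Divide the normalized data by $\sigma$.
2. Run (7) from zero for the number of steps in Lemma 9, obtaining $X$.
3. Test the spectrum of $X$. If the test accepts, undo the scalings and return the result.

The surrogate and the test are specified in the proofs below.

**Theorem 12.** *Fix $c$ and $\delta$. There is a constant $p'=p'(\delta)$ and a deterministic algorithm that, for every instance of (1) on a $(c,\delta)$-separable graph, computes an $\epsilon$-accurate solution in time*
$$O\big(n\,(\kappa\log(n/\epsilon))^{p'}\big).$$
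*The algorithm is not given $\kappa$. On planar graphs the time is $\tilde O(\kappa^3n)$. On subgraphs of $\mathbb Z^k$, with $k$ fixed and coordinates given, it is $\tilde O(\kappa^{k+1}n)$.*

*Proof.* Use the surrogate and the polynomial $q$ of Proposition 10. Because $\|Y_k\|\le B$, Proposition 5 evaluates each gradient exactly. It also evaluates $\operatorname{tr}q(X)$, and we accept when this trace is at most $n$.

*Correctness.* An accepted matrix has its spectrum in $[2,b-1]$. By Lemmas 8 and 9, it is $\epsilon$-accurate.

*Termination.* Suppose that $b\ge16\kappa$, and let $\sigma$ be the power of two with $4\le\sigma\lambda_{\min}(\hat X)<8$. By (9), $4\le\sigma<8\kappa$, so this value is among those tried. The spectrum of $\sigma\hat X$ lies in $[4,b/2]$. By Lemmas 8 and 9, the output of this trial is within $1/2$ of $\sigma\hat X$. Its spectrum therefore lies in $(3,b-2)$, and it is accepted. Thus every trial has $b<32\kappa$.

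*Cost.* A trial has $O(B\Lambda^{3/2})$ iterations, each costing $O(|G|w_rr\log r)$ with $r=2B\Lambda$. There are $O(\log^2(2\kappa))$ trials. Apart from computing the orderings, the total time is
$$
\tilde O\big(d\,\kappa^2\,w\,|G|\big),\tag{10}
$$
where $w$ is the largest $w_r$ used. Every radius satisfies $r=O(\sqrt d\,\kappa\log(n\kappa/\epsilon))$.

A separable graph has $d=O(1)$ and $|G|=O(n)$, by fact (S1) in Appendix A. Theorem 3 now gives the general bound, and Proposition 4 gives the two special cases. ∎

**Theorem 13.** *Let $G$ be any graph, given with a chordal embedding $\tilde G$ of factorization cost $\mathcal T$. An $\epsilon$-accurate solution of (1) can be computed deterministically within the time and memory in (5), without knowledge of $\kappa$.*

*Proof.* Run the trials with the exact surrogate and with accuracy $1/2$ in place of $\epsilon$. The target gap is then $\eta_0=\mu/64$. Accept when $X-3I$ and $(b-2)I-X$ are positive definite, which takes two factorizations to check.

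As above, a trial is accepted with $b<32\kappa$. Each trial has $O(b\log(nb))$ iterations, and by Proposition 11 each iteration costs $O(\mathcal T\log^2(nb))$. Summing over $\sigma$ and $b$ gives $O(\kappa\mathcal T\log^4(n\kappa))$.

Keep the scaling of the accepted trial. By Lemma 8, the solution of the scaled problem has its spectrum in $[2,b-1]$. Restart (7) with $X_0$ equal to the accepted matrix, now using exact gradients. By (8),
$$\Delta_k\le2\eta_0e^{-k/b}.$$
Hence $\|X_k-X_h\|_F\le1/4$ for all $k\ge0$. It follows that $\|Y_k-X_h\|_F\le3/4$ and $\|Y_k-X_0\|_F\le1$.

Every $Y_k$ thus has its spectrum in $[1,b]$, so each exact gradient costs $O(\mathcal T)$. After $O(b\log\epsilon^{-1})$ steps we have $\Delta_k\le\mu\epsilon^2/16$, and Lemma 8 applies. ∎

**Remark 14.** The parameter $\kappa$ is controlled by the parameters in (3). For MDMC, the initial point of [ZFS18] satisfies $P_G(X_{\rm init}^{-1})=P_G(C)$, and $\phi=\log\det X_{\rm init}-\log\det\hat X$. The eigenvalues $t_i$ of $X_{\rm init}^{-1}\hat X$ therefore sum to $n$, and
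$$\phi=\sum_i(t_i-1-\log t_i)\ge\tfrac12\max_it_i-1 .$$
So $\kappa\le2(1+\phi)\varrho$. For $\phi\ge1$, the expression in (3) is at least of order $\phi^2\kappa\mathcal T\log\epsilon^{-1}$. Theorem 13 removes the factor $\phi^2$ at the price of the additive logarithmic term. For bounded $\phi$, (3) can be smaller by logarithmic factors.

We compare only for $\phi\ge1$ because (2) needs adjustment near $\phi=0$. There it would bound every condition number by about 4, which fails for the direct sum of an instance and a large multiple of it.

## 4 Limits of the separator hypothesis

A *depth-$\rho$ minor* of a graph is obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $\rho$. Classes without strongly sublinear separators contain large cliques as minors of small depth. We use these to encode the problem of deciding which edges of a graph lie in triangles. On tripartite graphs, that problem includes Boolean matrix multiplication.

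**Proposition 15.** *Let $\mathcal G$ be a subgraph-closed class for which no pair $(c,\delta)$ makes all members $(c,\delta)$-separable. For every $\beta>0$, there are infinitely many $t$ with the following property. For each graph $J$ on $t$ vertices, there is an MDMC instance on a graph $G\in\mathcal G$ and a tolerance $\epsilon$, with*
$$|G|\le t^{2+\beta},\qquad\kappa\le2,\qquad\log(1/\epsilon)\le t^\beta,$$
*such that one entry of any $\epsilon$-accurate solution decides whether a given edge of $J$ lies in a triangle. The instance can be built in $O(t^{2+\beta})$ time from data depending only on $\mathcal G$, $\beta$ and $t$.*

*Proof.* For all $\ell$ and $s$, a $k$-vertex graph has either $K_s$ as a minor of depth $O(\ell\log k)$, or a balanced separator of size $O(k/\ell+\ell s^2\log k)$ [PRS94]. Suppose the depth-$\rho$ clique minors in $\mathcal G$ had size polynomial in $\rho+1$. Taking $\ell$ to be a small power of $k$ would then make $\mathcal G$ separable. Consequently, for arbitrarily large $t$, some member contains $K_t$ as a depth-$\rho$ minor with $\rho+1\le t^{\beta/2}$.

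*The instance.* Represent this minor by $t$ disjoint trees of radius at most $\rho$, with one *link* edge between each pair. After pruning, the trees have $n\le t^2(\rho+1)$ vertices in total. Let $G$ consist of the trees and the links corresponding to edges of $J$. Let $E$ be the adjacency matrix of these links.

Put $\gamma=1/(8n)$. Set $W_{uv}=\gamma^{\operatorname{dist}(u,v)}$ within each tree, and $W_{uv}=0$ between trees. Then $\|W-I\|\le1/8$. Also, $W^{-1}$ is supported on the trees, because $W$ is the covariance of a Gauss–Markov process on them. Take
$$C=P_G(W)+\zeta E,\qquad\zeta=c_0\gamma^{6\rho}/n^3,\qquad\epsilon=\zeta^3,$$
where $c_0$ is a small absolute constant. For large $t$, the bounds on $|G|$ and $\log(1/\epsilon)$ hold.

*The solution.* The map $\mathcal H(Z)=P_G(WZW)$ on $\mathbb S_G^n$ is self-adjoint, with eigenvalues at least $(7/8)^2$. There is at most one link between two trees, so $\mathcal H(Z)_{uv}=Z_{uv}$ on every link $uv$. Since $WEW$ vanishes within each tree, $\mathcal H(E)=E$.

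Let $M=WEWEW$ and $Z=\mathcal H^{-1}(P_G(M))$, so that $\|Z\|_F=O(n^2)$. For $\tilde X=W^{-1}-\zeta E+\zeta^2Z$, the Neumann series gives
$$\tilde X^{-1}=W+\zeta WEW+\zeta^2(M-WZW)+O(\zeta^3n^3)$$
in Frobenius norm. Thus $\nabla F(\tilde X)=C-P_G(\tilde X^{-1})$ has norm $O(\zeta^3n^3)$.

The function $F$ is $\frac14$-strongly convex on a ball of constant radius around $\tilde X$. Hence $\hat X$ exists, lies within $O(\zeta^3n^3)$ of $\tilde X$, and has $\kappa\le2$.

*Decoding.* On a link $uv$, an $\epsilon$-accurate solution satisfies
$$X_{uv}=-\zeta+\zeta^2M_{uv}+O(\zeta^3n^3).$$
If the corresponding edge of $J$ lies in no triangle, then $M_{uv}=0$. Otherwise $M_{uv}\ge\gamma^{6\rho}$. For small $c_0$ the error is below $\zeta^2\gamma^{6\rho}/3$, so the two cases can be distinguished. ∎

A bound of the form (4) on bit operations for such a class would therefore give nonuniform Boolean matrix multiplication, at infinitely many sizes, with exponent arbitrarily close to 2. The smallest exponent we know of is $9/4$ [Ope26]. This is a conditional barrier, and we do not claim an unconditional lower bound.

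## 5 Conclusions

Well-conditioned instances of MDMC and RGL can be solved to high accuracy in nearly linear time on every graph class with strongly sublinear separators. Neither a sparse Cholesky factorization nor a good initial point is needed. When a sparse factorization is available, the number of factorizations is nearly linear in $\kappa$ and polylogarithmic in $n$.

These are operation counts in exact arithmetic, and we have not implemented the algorithms. The exponent $p'(\delta)$ is large in general. Reducing it, and reducing the factor $\kappa^3$ on planar graphs, are natural next questions.

## Appendix A. Ordering a separable graph

We prove Theorem 3: a $(c,\delta)$-separable graph has an ordering with $w_r=O(r^p\log n)$, computable in $O(r^pn\log n)$ time. The ordering is built in $O(\log n)$ levels. Each level is a family of small connected sets, with at most half as many members as the previous level.

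### A.1 Preliminaries

We use two facts about a $(c,\delta)$-separable graph. Constants may depend on $c$ and $\delta$.

**(S1)** Every depth-$\rho$ minor has $O((\rho+1)^{5/\delta^2})$ edges per vertex [DN16, Theorem 3].

**(S2)** For $K\ge1$, every $k$-vertex subgraph has a set of at most $c_1kK^{-\delta}$ vertices whose removal leaves components with at most $K$ vertices.

Fact (S2) follows from the usual recursion [LT80]. Split each component of size $k'>K$ by a separator, and charge $c(k')^{-\delta}$ to each of its vertices. The sizes decrease geometrically, so each vertex pays at most $cK^{-\delta}/(1-(2/3)^\delta)$.

The next lemma turns the existence of good partitions into an algorithm. We write $\partial S$ for the set of edges leaving a vertex set $S$.

**Lemma 16.** *Let $D,K,\tau$ be positive integers with $\tau\ge32D\log(1+2DK\tau)$. Let $H$ have $N$ vertices and maximum degree at most $D$. Suppose that every induced $k$-vertex subgraph has a partition into parts of size at most $K$, with at most $k/(8\tau)$ edges between parts. Then in $O(N(DK\tau)^{O(1)})$ time one can partition $H$ into parts of size at most $2DK\tau$, with at most $N/4$ edges between parts.*

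*Proof.* We remove one part at a time. Let $\mathcal L$ be the Laplacian of the current graph, and put $Q=2DK$.

A *probe* from $v$ places $Q$ chips on $v$. It then repeatedly *fires* a vertex holding at least $D$ chips, which sends one chip to each neighbor. The probe succeeds and stops after $Q\tau$ firings. It fails if no vertex can fire before then. If $x_i$ counts the firings of vertex $i$, the vector of chips is $Qe_v-\mathcal Lx\ge0$.

*A successful probe finds a part.* Put $y_i=\log(1+x_i)$. Summing over edges,
$$\sum_{ij}(x_i-x_j)(y_i-y_j)=y^T\mathcal Lx\le Qy_v\le Q\log(1+Q\tau).$$
For integers $x_i>x_j\ge0$ we have $y_i-y_j\ge(x_i-x_j)/(2x_i)$. Also, $\sum_{ij}2\max(x_i,x_j)\le2DQ\tau$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{ij}|x_i-x_j|\Big)^2\le2DQ^2\tau\log(1+Q\tau)\le(Q\tau/4)^2 .$$
The level sets $U_t=\{i:x_i\ge t\}$, for integers $t\ge1$, satisfy
$$\sum_t|\partial U_t|=\sum_{ij}|x_i-x_j|,\qquad\sum_t|U_t|=Q\tau.$$
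So some nonempty $U_t$ has $|\partial U_t|\le|U_t|/4$ and $|U_t|\le Q\tau$.

*Some probe succeeds.* Call a connected set $S$ *good* if $|S|\le K$ and $|\partial S|\le|S|/(2\tau)$. We claim that a good set contains a vertex whose probe succeeds, and that this vertex depends only on $S$ and its incident edges.

If $\partial S$ is empty, the chips stay in $S$, and some vertex can always fire. Otherwise, let $f$ vanish outside $S$ and satisfy $(\mathcal Lf)_i=1$ on $S$. The maximum principle gives $f\ge0$, so $\mathcal Lf\le1$ everywhere. Choose $v$ maximizing $f$. Then
$$|S|=\sum_{i\in S}(\mathcal Lf)_i\le|\partial S|f_v,$$
so $f_v\ge2\tau$. If the probe from $v$ failed, every vertex would end with fewer than $D$ chips. This would give
$$\tfrac12Qf_v=DKf_v\ge f^T(Qe_v-\mathcal Lx)\ge Qf_v-\|x\|_1 .$$
Hence $\|x\|_1\ge Q\tau$, a contradiction.

*The algorithm.* In a *pass*, probe from each remaining vertex in turn. After each success, remove a level set as above. Repeat passes until the graph is empty. The removed sets have the required size, and at most $N/4$ edges run between them.

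Suppose that a pass starts with $k$ vertices and removes $m$ of them. Take the partition promised by the hypothesis, refined into connected parts. The boundaries of its parts have total size at most $k/(4\tau)$. Good parts therefore cover at least $k/2$ vertices, so there are at least $k/(2K)$ of them.

At most $(D+1)m$ parts lose a vertex or a neighbor during the pass. Every other good part yields a successful probe, and there are at most $m$ successes. Thus $k\le2K(D+2)m$. Summing over passes, there are at most $2K(D+2)N$ probes, each costing $(DK\tau)^{O(1)}$. ∎

### A.2 Proof of Theorem 3

Let the integer $a\ge1$ be the bound from (S1) at depth $2r$. Set
$$\xi=9a,\qquad D=16r\xi^2a,\qquad\tau=c_2D^2,\qquad K=\big\lceil(8c_1rD^2\tau)^{1/\delta}\big\rceil .$$
Since $r\le D$, we have $\log(1+2DK\tau)=O(\log c_2+\log D)$. A large enough integer constant $c_2$ therefore ensures the numerical condition of Lemma 16. All of these parameters are bounded by polynomials in $r$ whose degrees depend only on $\delta$.

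A *cluster* is a set of at most $r\xi$ vertices that induces a connected subgraph of radius at most $r$.

**Lemma 17.** *Let $\mathcal F$ be a family of $N$ disjoint clusters with union $A$. In $O(nr^{O(1)})$ time one can find a family $\mathcal F'$ of at most $N/2$ disjoint clusters, with union $A'$, such that every ball of radius $r$ in $G-A'$ contains at most $s=2r\xi^2DK\tau$ vertices of $A$.*

*Proof.* We call the clusters of $\mathcal F$ its *members*. The family $\mathcal F'$ is collected in three steps.

*Step 1: new clusters.* A vertex is *free* if it lies neither in $A$ nor in a new cluster. A free vertex *sees* a member at range $j$ if a path with at most $j$ edges leads from the vertex to the member, and all vertices of the path except the last are free.

While some free vertex sees $\xi$ members at range $r$, make a new cluster from the free vertices on $\xi$ such paths. Suppose that $N'$ new clusters are made. Contracting all old and new clusters gives a depth-$r$ minor with $N+N'$ vertices and at least $\xi N'$ edges. Hence $9aN'\le a(N+N')$, so $N'\le N/8$. Put the new clusters in $\mathcal F'$.

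To implement this step, scan the free vertices for each $j=1,\dots,r$ in turn. At $v$, compute the list $\Gamma_j(v)$ of members seen at range $j$. It is the union of the members adjacent to $v$ and the lists $\Gamma_{j-1}(u)$ of its free neighbors, with $\Gamma_0$ empty. Each entry keeps pointers to the entries it came from. If the list has fewer than $\xi$ entries, store it. Otherwise, trace back one path for each of $\xi$ entries to form a new cluster.

When a vertex ceases to be free, delete its entries. Then recursively delete every entry that has lost all its pointers, unless its member is adjacent to its vertex. Pointers always lead to a smaller range, so the stored lists remain exact. They only shrink, so at the end every free vertex sees fewer than $\xi$ members. In total, $O(r\xi|G|)$ entries and pointers are created, and each is deleted at most once.

*Step 2: members of high degree.* Define a graph $H$ on $\mathcal F$. Two members are adjacent if they are joined by a path with at most $r$ edges whose interior is free. The lists give $H$ in $O(\xi|G|)$ time.

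For the analysis, fix one such path for every edge. A free vertex on a path sees both of its end members, so it lies on fewer than $\xi^2$ paths. We can therefore greedily choose at least $|E(H)|/(r\xi^2)$ paths with disjoint interiors. Attaching each interior to one of its end members gives a depth-$2r$ minor on $N$ vertices. Thus $|E(H)|\le r\xi^2aN$.

At most $N/8$ members have degree greater than $D$. Put them in $\mathcal F'$, and let $H_0$ be the graph induced on the others.

*Step 3: partitioning the rest.* We check that $H_0$ satisfies the hypothesis of Lemma 16. Take an induced subgraph on $k$ members. Its clusters and paths span a subgraph of $G$ with at most $r\xi k+rDk/2\le rDk$ vertices. By (S2), deleting a set $Z$ of at most $c_1rDkK^{-\delta}$ vertices leaves components of size at most $K$.

Cut each edge whose path, or one of whose end members, meets $Z$. A vertex of $Z$ accounts for at most $\max(D,\xi^2)=D$ edges. So at most $c_1rD^2K^{-\delta}k\le k/(8\tau)$ edges are cut. Members that remain connected to each other lie in one component left by $Z$. Every resulting part therefore has at most $K$ members, as required.

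Apply Lemma 16 to $H_0$, and put one endpoint of each edge between parts in $\mathcal F'$. Now
$$|\mathcal F'|\le N/8+N/8+N/4=N/2,$$
and every component of $H-\mathcal F'$ has at most $2DK\tau$ members.

*The ball bound.* Consider a path with at most $r$ edges that starts at a vertex $v$ and lies in $G-A'$. It uses only free vertices and members outside $\mathcal F'$. The first member it meets either contains $v$ or is one of the fewer than $\xi$ members seen by $v$. Consecutive distinct members on the path are adjacent in $H$.

The ball around $v$ thus meets at most $\xi$ components of $H-\mathcal F'$. Each has at most $2DK\tau$ members, and each member has at most $r\xi$ vertices. ∎

*Proof of Theorem 3.* Let $\mathcal F_0$ consist of all singletons, and obtain $\mathcal F_{k+1}$ from $\mathcal F_k$ by Lemma 17. The family is empty after at most $1+\log_2n$ steps. Let $A_k$ be the union of $\mathcal F_k$. These sets need not be nested, so define the *level* of a vertex as the largest $k$ for which it lies in $A_k$. Order the vertices by increasing level, breaking ties arbitrarily.

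Suppose that $v\in R_u$ and that $u$ has level $k$. The witnessing path uses only vertices of level at most $k$, so it avoids $A_{k+1}$. Hence $u$ is a vertex of $A_k$ within distance $r$ of $v$ in $G-A_{k+1}$. For given $v$ and $k$, there are at most $s$ such vertices. Therefore $w_r\le s(1+\log_2n)$. The running time is that of $O(\log n)$ calls to Lemma 17. ∎

## Appendix B. Constructing and evaluating the surrogates

### B.1 Proof of Proposition 10

Let $k=B\Lambda$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Put $\alpha=\log\frac{B+1}{B-1}\ge2/B$, so that
$$\cosh\alpha=\frac{B^2+1}{B^2-1},\qquad\sinh\alpha=\frac{2B}{B^2-1},\qquad T_k(\cosh\alpha)=\cosh k\alpha\ge\tfrac12e^{2\Lambda}.$$
Define
$$\chi(s)=\frac1{\cosh k\alpha}\,T_k\Big(\frac{B^2+1-2s}{B^2-1}\Big),\qquad\psi(x)=\frac{1-\chi(x^2)}{x^2}.$$
Since $\chi(0)=1$, the function $\psi$ is a polynomial of degree $2k-2$.

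For $1\le|x|\le B$ we have $|\chi(x^2)|\le2e^{-2\Lambda}\le1/2$. On this range, therefore, $1/(2B^2)\le\psi(x)\le3/2$.

On $[0,1]$ the function $\chi$ is convex, because $T_k$ is convex on $[1,\infty)$. Thus $(1-\chi(s))/s$ is nonincreasing there. For $|x|\le1$ this gives
$$\tfrac12\le\psi(1)\le\psi(x)\le-\chi'(0)=\frac kB\tanh k\alpha\le\Lambda .$$

Define $h$ by $h(1)=0$, $h'(1)=-1$, and $h''=\psi$ on $[-B,B]$. Outside this interval, keep $h''$ equal to its endpoint value. Then $\mu\le h''\le\Lambda$ everywhere. On $[1,b]$ we have $|h''(x)-x^{-2}|\le2e^{-2\Lambda}x^{-2}$. Integrating twice gives
$$|h(x)+\log x|\le2be^{-2\Lambda}\le\eta/n.$$

For the second part, take
$$q(x)=T_k\Big(\frac{2x-b-1}{b-5}\Big)^2 .$$
On $[3,b-2]$ the argument lies in $[-1,1]$, so $q\le1$. Outside $[2,b-1]$ its absolute value exceeds $1+2/(b-5)\ge\cosh\alpha$, so $q\ge e^{4\Lambda}/4>n$. The Chebyshev recurrence gives all coefficients in $O(k^2)$ time. ∎

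### B.2 Proof of Proposition 11

We use selected inversion [ET75]. Suppose that a real or complex symmetric matrix has pattern $\tilde G$ and nonsingular principal submatrices. Then its $LDL^T$ factorization, and the entries of its inverse on $\tilde G$, can be computed in $O(\mathcal T)$ time and $O(|\tilde G|)$ memory. This applies to positive definite $Y$, and to $Y-zI$ for every nonreal $z$.

If the spectrum of $Y$ lies in $[1,b]$, then $h'(Y)=-Y^{-1}$. This proves the last claim.

In general, checking the three intervals separately gives
$$h'(x)=x-2-\omega(x-1)+\frac1b\,\omega\Big(\frac xb-1\Big),\qquad
\omega(u)=\begin{cases}u^2/(1+u)&u>0,\\0&u\le0.\end{cases}$$
It suffices to approximate $\omega$ on $|u|\le U$, where $U=B+1$.

For real $u\ne0$, the residue theorem shows that
$$\frac1{2\pi}\int_{\mathbb R}\frac{dy}{(1+iy)(u-iy)}$$
equals $1/(1+u)$ if $u>0$, and equals 0 if $u<0$. Using conjugate symmetry and substituting $y=e^s$, we get
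$$\omega(u)=\frac1\pi\operatorname{Re}\int_{\mathbb R}g_u(s)\,ds,\qquad g_u(s)=\frac{u^2e^s}{(1+ie^s)(u-ie^s)} .$$
This formula also holds at $u=0$.

In the strip $|\operatorname{Im}s|\le\pi/4$, every real $v$ satisfies $|v\pm ie^s|\ge\max(|v|,|e^s|)/\sqrt2$. Hence $g_u$ is analytic there, and
$$|g_u(s)|\le2U^2e^{-|\operatorname{Re}s|}.$$

We apply [TW14, Theorem 5.1]. Suppose that a function is analytic in a strip of half-width $\alpha$, tends uniformly to zero at infinity, and has $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule with step $1/m$ has error at most $2M/(e^{2\pi\alpha m}-1)$.

Here $\alpha=\pi/4$ and $M=4U^2$. For an integer $m\ge1$, dropping the nodes with $|s|>m$ adds an error of at most $4U^2e^{-m}$. Thus
$$\Big|\omega(u)-\frac1{\pi m}\operatorname{Re}\sum_{|j|\le m^2}g_u(j/m)\Big|=O(U^2e^{-m}).$$
Taking $m=O(\log(nB/\nu))$ makes the scalar error in $h'$ at most $\nu/\sqrt n$. The Frobenius error is then at most $\nu$.

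Finally, $u^2/(u-iy)=u+iy-y^2/(u-iy)$. Evaluated at $Y-I$ or $Y/b-I$, each summand is therefore an affine function of $Y$ plus a multiple of one resolvent with a nonreal shift. We accumulate the $O(m^2)$ terms one at a time by selected inversion, in $O(\mathcal Tm^2)$ time and $O(|\tilde G|)$ memory. ∎
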